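# Routing with Foresight in Mobile Wireless Networks: Throughput, Delay, and Lookahead

Claude

*Autonomous unpublished manuscript*

***Abstract*—Knowing the future does not enlarge the capacity region of a time varying wireless network. We ask what it does to delay. We consider $N$ users performing independent random walks on a $\sqrt N\times\sqrt N$ torus, with links of bounded range and rate. The controller sees all movements $w$ slots ahead and forwards data without copying or coding it. For $w\ge\ln^7N$ and per-user throughput $\lambda$ below a small constant, the minimum average delay has two regimes, separated at $\lambda\asymp\sqrt{w/N}$. Below this threshold the delay is $\Theta(N\lambda)$, provided $\lambda\ge\ln^3N/\sqrt N$. Above it the delay is $\Theta(N\ln(\lambda\sqrt{N/w}))$, with leading constant $2/\pi$ when $\lambda\to0$ and $\lambda\sqrt{N/w}\to\infty$. In the cell partitioned model we find a second threshold at exactly two thirds of capacity. At any fixed load below it, a lookahead of order $N$ gives delay $O(N)$. At any fixed load above it, even complete knowledge of the future leaves delay $\Omega(N\ln N)$.**

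## I. INTRODUCTION

The motion of a wireless user is often known a little in advance, because a vehicle has a route or a robot has a plan. Such knowledge is costly to gather. A designer should therefore know what it can buy and how far ahead it must reach.

Neely, Modiano, and Rohrs [1] proved that it buys no throughput: their capacity region is the same for causal controllers and for controllers that know all future events. They applied their causal routing and power control algorithm to users walking randomly on a grid. In this paper we ask how much *delay* can be saved in that mobile network by seeing $w$ slots ahead.

We wrap the grid into a torus with one user per cell on average. As in [1], data is stored and forwarded but never copied or coded. Let $D^*$ be the least average delay at throughput $\lambda$, and put

$$x=\lambda\sqrt{N/(w+1)}.\tag{1}$$

We show that there are constants $c,C$ such that, for $w\ge\ln^7N$ and $\ln^3N/\sqrt N\le\lambda\le c$,

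$$D^*=\begin{cases}\Theta(N\lambda)&\text{if }x\le c,\\ \Theta(N\ln x)&\text{if }x\ge C.\end{cases}$$

The lower bounds hold for every $w$, including $w=0$. For example, at $\lambda=N^{-1/4}$ every causal policy has delay at least $(1-o(1))N\ln N/(2\pi)$. A lookahead of order $\sqrt N$ reduces this to $\Theta(N^{3/4})$, and further lookahead does not improve the order. The window that suffices is thus much shorter than the time the data spends in the network.

The reason is as follows. Track a bit by the position that its carrier will occupy $w$ slots from now. Between transmissions this position is an uncontrolled random walk, while one short transmission can shift it by about $\sqrt w$. Lookahead therefore acts like a radio range of $\sqrt w$ that causes no extra interference.

Capacity scaling for static and mobile networks was established in [2] and [3], and the cell partitioned model is from [4]. The closest earlier work is by El Gamal, Mammen, Prabhakar, and Shah [5]. For random walk mobility under a protocol model, they find delay $\Theta(N\lambda)$ up to throughput of order $1/\sqrt{N\log N}$, and delay $\Theta(N\log N)$ at almost every higher order of throughput. A similar degeneracy for Brownian motion is shown in [6]. Smooth tradeoffs are obtained in [7], [8] by restricting the mobility. Known directions of motion are exploited in [9], where sources and destinations are static, and contact oracles are used for routing in [10]. Lookahead in a single queue is analyzed in [11]. Our policy borrows the two-phase routing of Valiant and Brebner [12]. The hop counting in Section V is related to the throughput–latency bounds for reconfigurable networks in [13].

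Our main contribution is the three-way tradeoff above, which shows that lookahead moves the abrupt loss of delay performance by a factor of order $\sqrt w$ in throughput. We know of no earlier scaling law of this kind. We also obtain the leading constant of the delay as $\lambda\to0$ and $x\to\infty$, and the exact load above which foresight cannot remove the factor $\ln N$ in the cell partitioned model.

Section II gives the model, and Section III proves the lower bounds. Section IV constructs a policy that meets them. Section V treats loads comparable to capacity.

## II. THE SYSTEM MODEL

There are $N=K^2$ users on a $K\times K$ torus of cells, and $|\cdot|$ denotes distance in the maximum norm. In each slot every user independently stays put with probability $1/2$, and otherwise moves to one of its four neighboring cells, chosen uniformly. The positions $X_i(t)$, $t\in\mathbb Z$, are stationary, and hence independent and uniform at each time.

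User $s$ has destination $d(s)=s+1\bmod N$ and receives $\lambda$ units of new data in every slot. Data is divisible and is never copied, coded, or dropped. Data received in one slot can be forwarded from the next slot on. We use two properties of the physical layer.

- **(P1)** No user sends or receives more than $\mu$ units in a slot, and no link is longer than $r_0$.
- **(P2)** In each slot every cell can simultaneously carry one unit, shared in any way among pairs of users in that cell.

The *cell partitioned model* allows exactly the transmissions in (P2), and it satisfies (P1). The interference model of [1, Sec. VI], with fourth power attenuation and finitely many rates, also satisfies (P1). It satisfies (P2) after a change of data unit, if users in one cell can communicate and slots may be subdivided for spatial reuse. We assume $\lambda\le\mu$, since otherwise the sources are unstable.

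A policy has *lookahead* $w\in\{0,1,\dots,\infty\}$ if its decisions in slot $t$ depend only on positions up to time $t+w$ and on independent randomization. Let $U_i^{(d)}(t)$ be the data for $d$ held by user $i$, and let $U(t)$ be the total backlog, with $U(0)=0$. Following Little's theorem, the average delay is

$$D=\frac1{N\lambda}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,U(t).$$

Its infimum over policies with lookahead $w$ is $D^*$.

Throughout, $N$ is sufficiently large. The letters $c,C$ denote positive constants that depend at most on $\mu$ and $r_0$. A quantity is *negligible* if it is $o(N^{-k})$ for every fixed $k$.

Let $p_t$ be the $t$-step transition kernel of one user. The difference of two users' positions has kernel $p_{2t}$. The walk has eigenvalues $(2+\cos k_1+\cos k_2)/4\in[0,1]$, so $p_t(0)$ is nonincreasing. The Fourier expansion and the local limit theorem [14] give the following standard estimates for $t\ge1$:

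$$p_t(y)\le p_t(0),\qquad \frac1N\le p_t(0)=\frac2{\pi t}+O\Big(\frac1{t^2}+\frac1N\Big),\tag{2}$$

$$|p_t(y)-p_t(y')|\le Ct^{-3/2}|y-y'|,\tag{3}$$

$$|Np_t(y)-1|\le Ce^{-ct/N}\quad\text{for }t\ge N,\tag{4}$$

$$p_t(y)\ge c/t\quad\text{for }t\ge C,\ |y|\le60\sqrt t.\tag{5}$$

We also use Kingman's bound [15]: the maximum of a random walk with i.i.d. steps of mean $-a<0$ and variance $\sigma^2$ has mean at most $\sigma^2/(2a)$.

## III. LIMITS ON THE VALUE OF FORESIGHT

### A. Potentials

We give each unit of data a potential that must fall to zero before delivery. We then compare the decrease due to waiting with the decrease due to transmission.

**Lemma 1.** *(Potential Bound) Assume (P1). Let $\psi_{id}(t)\ge0$ be uniformly bounded random variables with $\psi_{dd}(t)=0$. Suppose that for all $t$:*

1. *$\mathbb E\sum_{i,d}U_i^{(d)}(t+1)[\psi_{id}(t+1)-\psi_{id}(t)]\ge-\gamma\,\mathbb EU(t+1)$.*
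2. *If $i$ can send to $j$ in slot $t$, then $\psi_{id}(t)-\psi_{jd}(t)\le Z_i(t)+Z_j(t)$ for all $d$, where $Z_i(t)\ge0$ and $\mathbb EZ_i(t)\le\bar z$.*
3. *$\mathbb E\psi_{s,d(s)}(t)\ge\bar\psi$ for all $s$.*

*Then $\gamma D\ge\bar\psi-2\mu\bar z/\lambda$.*

*Proof:* Let $\Phi(t)=\sum_{i,d}U_i^{(d)}(t)\psi_{id}(t)$. With the potentials held at their time $t$ values, arrivals add at least $N\lambda\bar\psi$ to $\Phi$ in expectation, and transmissions remove at most $2\mu\sum_iZ_i(t)$. Updating the potentials gives

$$\mathbb E\Phi(t+1)-\mathbb E\Phi(t)\ge N\lambda\bar\psi-2N\mu\bar z-\gamma\,\mathbb EU(t+1).$$

If $D<\infty$, then $\liminf_n\mathbb E\Phi(n)/n=0$. Summing over $t$ proves the claim. □

### B. The Lower Bounds

**Theorem 1.** *(Lower Bounds on Delay) Assume (P1).*

*(a) For every $w\le\infty$, $D^*\ge c(\sqrt N+N\lambda)$.*

*(b) For every finite $w$, $D^*\ge\frac2\pi N\ln x-CN$, where $x$ is defined in (1).*

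*Proof:* (a) The mean distance from a source to its destination is at least $K/5$. Each unit of data closes this distance by at most $r_0+2$ per slot, so $D\ge cK$. It remains to prove $D\ge cN\lambda$ when $\lambda K\ge C_0$, for a large constant $C_0$.

Set $\gamma=C_0/(\lambda K)\le1$, and define

$$\psi_{id}(t)=\min_{u,u'\ge0}\big\{|X_i(t+u)-X_d(t+u')|+\gamma u+\gamma u'\big\},$$

$$M_i(t)=\max_{u\ge0}\big\{|X_i(t+u)-X_i(t)|-\gamma u\big\}.$$

On every sample path $\psi_{id}(t)\le\psi_{id}(t+1)+2\gamma$, so condition 1 holds with $2\gamma$ for any policy. The triangle inequality gives

$$\psi_{id}\le\psi_{jd}+|X_i-X_j|+M_j,\qquad \psi_{sd}\ge|X_s-X_d|-M_s-M_d.$$

The exponential maximal inequality, applied to the four signed coordinates, gives $\Pr[M_i>y]\le4e^{-2\gamma y}$. Hence $\mathbb EM_i\le2/\gamma$. Lemma 1 with $Z_i=r_0+M_i$ yields

$$2\gamma D\ge\frac K5-\frac4\gamma-\frac{2\mu(r_0+2)}{\gamma\lambda}\ge\frac K{10}$$

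when $C_0$ is large. Thus $D\ge N\lambda/(20C_0)$.

(b) Let $m=\lceil(w+1)/\lambda^2\rceil$. If $m>N$, then $x<1$ and there is nothing to prove. Otherwise define

$$u(y)=N\sum_{t\ge m}\big(p_{2t}(0)-p_{2t}(y)\big).$$

Then $u\ge0$ and $u(0)=0$. By (3), $u$ has Lipschitz constant at most $CN/\sqrt m$. By (2), its average over the torus is at least $(N/\pi)\ln(N/m)-CN$. By telescoping, one step of the difference walk from $y$ changes $u$ by $Np_{2m}(y)-1\ge-1$ in expectation.

Take $\psi_{id}(t)=u(X_i(t+w)-X_d(t+w))$. The backlogs at time $t+1$ are independent of the moves made between times $t+w$ and $t+w+1$. So condition 1 holds with $\gamma=1$. Condition 2 holds with

$$Z_i(t)=\frac{CN}{\sqrt m}\big(r_0+|X_i(t+w)-X_i(t)|\big),$$

whose mean is at most $CN\sqrt{(w+1)/m}\le CN\lambda$. Lemma 1 gives $D\ge(N/\pi)\ln(N/m)-CN$. Finally, $\ln(N/m)\ge2\ln x-C$. □

## IV. A POLICY WITH LIMITED LOOKAHEAD

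**Theorem 2.** *(Achievable Delay) Assume (P2) and $w\ge\ln^7N$.*

*(a) If $\lambda\le c$ and $x\le c$, then $D^*\le C(N\lambda+\sqrt N\ln^3N)$.*

*(b) For each fixed $\epsilon\in(0,1/2]$, if $\lambda\le c\epsilon$, then*

$$D^*\le\frac2\pi\cdot\frac{1+\epsilon}{1-\epsilon}\,N\max(\ln x,0)+C_\epsilon N.$$

Together, Theorems 1 and 2 give the tradeoff stated in the introduction. For $w\ge\ln^7N$ they also give $D^*\sim\frac2\pi N\ln x$ whenever $\lambda\to0$ and $x\to\infty$.

The policy spreads each source's data over the users within a distance $R$. These relays keep the data until they come within distance $R$ of its destination, and it is then drawn in. Both movements are made by passing data to users who are about to be in the right place.

### A. Two Preliminary Lemmas

Let $n_i(t)$ be the number of users in the cell of $i$. For an interval $J$ of slots and $i\ne j$, define

$$a^J_{ij}=\sum_{t\in J}\frac{1\{X_i(t)=X_j(t)\}}{n_i(t)(n_i(t)-1)},$$

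where a term with zero numerator is zero. This is the amount that $i$ can send to $j$ if each cell is shared equally among its ordered pairs. It is symmetric in $i,j$, and $\sum_ja^J_{ij}\le|J|/2$.

**Lemma 2.** *(Contact Counts) Fix $A\ge1$. Let $\ln^6N\le\tau\le AN$, and let $J,J'$ be disjoint intervals of at most $\tau$ slots. Condition on the trajectories of two users $i\ne k$. Consider*

$$S_1=\sum_ja^J_{ij},\qquad S_2=\sum_ja^J_{ij}a^{J'}_{jk},\qquad S_3=\sum_ja^J_{ij}a^{J'}_{j+1,k},$$

*where $j\notin\{i,k\}$, and in $S_3$ also $j+1\notin\{i,k\}$. Except with negligible probability, each sum is within $\tau/\ln\tau$ of its conditional mean.*

*Also, without the conditioning, except with negligible probability no two users share a cell in more than $\tau^{1/5}$ slots of $J\cup J'$.*

Our policies work in frames and fail in rare *bad* frames. Data affected by a failure is placed in a *side queue* at the user holding it, and waits there for direct delivery.

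**Lemma 3.** *(Side Queues) Let $\lambda\le1$, and let frames have at most $N^2$ slots. Reserve a fixed positive fraction of every cell's capacity for the side queues. Suppose that data enters them only in bad frames, at most $N^5\lambda$ units per frame. Suppose that a frame is bad with negligible probability, and that this event is determined by the positions within $N^3$ slots of the frame. Then the side queues add a negligible amount to $D$.*

Both lemmas are proved in the Appendix.

### B. Frames and Local Exchange

Choose an even perfect square $\tau$ and an integer $R$, and put $\ell=5\sqrt\tau$ and $r=\lceil R/\ell\rceil$. We require

$$\ln^6N\le\tau\le w/2,\qquad \ell\le K/2,\qquad \ell\le R\le K.\tag{6}$$

Frame $n$ runs from time $n\tau$ to time $(n+1)\tau$. We call time $n\tau$ *boundary* $n$ and write $X_i[n]=X_i(n\tau)$. Let $B_R$ be the set of cells within distance $R$ of the origin, each represented by a shortest vector.

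Let $e_i(n)$ be the largest distance of user $i$ from $X_i[n]$ during frame $n$. The user is *calm* in this frame if $e_i(n)\le\ell$. Two calm users are *linked* if they start the frame within distance $6\ell$.

**Lemma 4.** *(Local Exchange) There is a constant $c_0>0$ with the following property. Except with negligible probability, half the capacity of a frame suffices to carry $c_0$ units from $i$ to $k$ for all linked ordered pairs $(i,k)$ at once.*

*Proof:* Let $J$ and $J'$ be the first and last quarters of the frame. Condition on the trajectories of a linked pair $i,k$. For $t\in J$ and $t'\in J'$, we have $|X_i(t)-X_k(t')|\le8\ell$ and $\tau/2\le t'-t\le\tau$.

By (5), a given third user meets $i$ at time $t$ and $k$ at time $t'$ with probability at least $c/(N\tau)$. All remaining users miss both meetings with probability at least $(1-2/N)^N$, and each meeting then has weight at least $1/6$. Summing over third users and pairs of times shows that $S_2$ has conditional mean at least $2c_1\tau$, for some $c_1>0$. By Lemma 2, except with negligible probability, $S_2=S_2(i,k)\ge c_1\tau$ for every linked pair.

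Send $c_0a^J_{ij}a^{J'}_{jk}/S_2(i,k)$ units along each path $i\to j\to k$. The total load on $(i,j)$ during $J$ is at most $c_0a^J_{ij}(\tau/8)/(c_1\tau)$. This equals $a^J_{ij}/2$ if $c_0=4c_1$. The second hop is symmetric. □

To follow a moving destination, we need a measure of its recent speed. Put

$$\zeta_i(n)=\begin{cases}-1&\text{if }i\text{ is calm in frame }n,\\3\lceil e_i(n)/\ell\rceil&\text{otherwise,}\end{cases}\qquad h_i(n)=1+\max_{0\le k\le N}\sum_{l=1}^k\zeta_i(n-l).$$

The variables $\zeta_i(n)$ are i.i.d. The bound $\Pr[e_i(n)>k\ell]\le4e^{-25k^2/2}$ shows that a user is calm with probability above $0.99$, and that $\mathbb Ee^{\zeta_i(n)}\le1/2$. Consequently $\Pr[h_i(n)>1+y]\le e^{-y}$.

Call frame $n$ *good* if all of the following hold, and bad otherwise.

- **(G1)** The conclusion of Lemma 4 holds.
- **(G2)** For every cell $z$, at least $\ell^2+2$ users are within $\ell$ of $z$ at boundary $n+1$ and are calm in frames $n$ and $n+1$.
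- **(G3)** For every cell $z$, $\sum_ih_i(n)\,1\{|X_i[n]-z|\le4\ell h_i(n)\}\le C_1\ell^2$.
- **(G4)** For every user $i$, $\sum_{l=0}^N\zeta_i(n-l)\le0$.

**Lemma 5.** *(Good Frames) For a suitable constant $C_1$, a frame is bad with negligible probability.*

*Proof:* A user's position at any fixed time is uniform and independent of its increments. So the count in (G2) is binomial with mean at least $3\ell^2$, and the Chernoff bound applies.

The terms in (G3) are independent, with total mean at most $81\ell^2\,\mathbb Eh_i(n)^3$. Except with negligible probability, all of them are at most $\ln^2N$. After truncation at that level, the Chernoff bound gives failure probability $\exp(-c\ell^2/\ln^2N)$.

Condition (G4) fails for a given user with probability at most $2^{-N}$. A union bound and Lemma 4 finish the proof. □

### C. The Scatter and Gather Policy

Data travels in *parcels*. A parcel has a nominal position at each boundary. To move it to position $z$ during frame $n$, consider the users who are within $\ell$ of $z$ at boundary $n+1$ and are calm in frames $n$ and $n+1$. Every present holder of the parcel divides its share equally among them.

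Set

$$\alpha=\frac{18\lambda\tau}{|B_R|},\qquad\beta=\frac{18\alpha}\epsilon,\qquad b=C_2\beta|B_R|\le\frac{C\lambda\tau}\epsilon.$$

Here $C_2\ge1$ is chosen so that (G3) forces every ball of radius $R$ to contain at most $C_2|B_R|$ users. Floors of vectors below are taken coordinatewise.

*Scatter and Gather Policy, frame $n$:*

1) *Scatter.* Each calm source $s$ takes as much as it can, up to $2\lambda\tau$, of the data that arrived before this frame. It forms one equal parcel for each $v\in B_R$. This parcel has position $X_s[n]+\lfloor kv/r\rfloor$ at boundary $n+k$, for $0\le k\le r$. In the last move, the recipients need be calm only in the current frame, and $s$ and $d(s)$ are excluded. The recipients store the data in their *relay queues* for $d(s)$.

2) *Gather.* For each calm $j$ and each $d\neq j$ with $v=X_j[n]-X_d[n]\in B_R$, as much as possible, up to $\beta$, leaves the relay queue of $j$ for $d$ as a parcel. The parcels for $d$ launched in this frame form a *batch*. Its *center* starts at $X_d[n]$. In each frame the center moves toward the next boundary position of $d$, covering distance $2\ell$ or reaching it. At boundary $n+k$, for $0\le k\le r$, the parcel is at the center plus $\lfloor(1-k/r)v\rfloor$. From boundary $n+r$ on, it stays with the center and is *waiting*.

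3) *Deliver.* If $d$ is calm and the centers of all its batches are at $X_d[n]$, then as much waiting data as possible, up to $2b$, is sent to $d$. The same fraction is taken from each waiting parcel.

4) *Bad frames.* If the frame is bad, no parcel moves. All parcels, including those just formed in steps 1 and 2, go to the side queues. The side queues have half of the capacity in all frames.

These decisions need lookahead $2\tau\le w$. Data that happens to reach its destination early is replaced by null bits, which can only reduce the true backlog.

**Lemma 6.** *(Feasibility) The waiting data for $d$ at boundary $n$ is at most $bh_d(n)$. There is a constant $c_2>0$ such that all transfers in good frames are feasible if*

$$\lambda\le c_2\epsilon\,\ell/R.\tag{7}$$

*Proof:* Each batch has size at most $b$. Let $qb$ be the waiting data for $d$. Let $g\ge0$ be the least integer such that all centers for $d$ are within $g\ell$ of $d$. In a good frame there are three cases.

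- If $d$ is calm and $g\ge1$, then $g$ falls by at least $1$ and $q$ rises by at most $1$.
- If $d$ is calm and $g=0$, then $g$ stays $0$ and $q$ becomes at most $\max(q-1,1)$.
- If $d$ is not calm, then $g$ rises by at most $\lceil e_d(n)/\ell\rceil$ and $q$ by at most $1$.

In each case the new value of $2g+q$ is at most $\max(2g+q+\zeta_d(n),1)$. After a bad frame it is zero. Induction using (G4) gives

$$2g+q\le h_d(n).\tag{8}$$

Next we bound the data in transit whose nominal position at boundary $n$ is within $\ell$ of a cell $z$. All of it was launched in good frames.

For scattered parcels, fix the age $k$ and the vector $v$. The source was then in a specified ball of radius $\ell$ at launch, and (G3) allows at most $C_1\ell^2$ such sources. Summing over $k$ and $v$ gives at most $2C_1r\lambda\tau\ell^2$ units.

For gathered parcels that are not yet waiting, cover $B_R$ by at most $C|B_R|/\ell^2$ squares of side $\ell$. Fix an age $k$ and a square with corner $v_0$. For each $d$, the parcels with $v$ in this square contain at most $C_1\ell^2\beta$ units, by (G3) at launch. If one of them is within $\ell$ of $z$, then (8) gives

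$$\big|X_d[n]+\lfloor(1-k/r)v_0\rfloor-z\big|\le4\ell h_d(n).$$

By (G3), this holds for at most $C_1\ell^2$ destinations. Summing over ages and squares gives at most $Crb\ell^2$ units.

Waiting parcels contribute at most $C_1b\ell^2$ units, by (8) and (G3). The total near $z$ is therefore at most $Crb\ell^2$.

By (G2), a user holds at most a fraction $1/\ell^2$ of any parcel in transit. It thus holds at most $Crb$ units of them, and it launches at most $2\lambda\tau+b$ more. It divides these among at least $\ell^2$ recipients. It also sends at most $2b/\ell^2$ units to any one destination in step 3. So the load on each ordered pair is at most $Crb/\ell^2\le Cr\lambda/\epsilon$, which is at most $c_0$ under (7).

Finally, a nominal position moves by at most $3\ell$ in a frame. At the start of the frame, senders are within $\ell$ of the old position and recipients are within $2\ell$ of the new one. Both are calm, so they are linked, and (G1) applies. □

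### D. Delay at the Relays

Let $P$ be the transition operator of the difference of two walks over one frame. For $\rho\in\{R,3R\}$ define

$$f_\rho(y)=\frac N{|B_\rho|}1\{y\in B_\rho\}-1,\qquad G_\rho=\sum_{n\ge0}P^nf_\rho.$$

Then $PG_\rho-G_\rho=-f_\rho$. Let $H(R)$ be the larger of the two values of $\tau(\max G_\rho-\min G_\rho)$.

**Lemma 7.** *(Relay Queues) We have $H(K)=0$ and*

$$H(R)\le\frac2\pi N\ln\frac KR+CN.\tag{9}$$

*The time average expected content of all relay queues for one destination is at most*

$$\frac{\lambda(1+\epsilon)H(R)+2N\beta}{1-\epsilon}.\tag{10}$$

*Proof:* If $\rho\ge K$, then $f_\rho=0$. Otherwise, split the series for $G_\rho$ into three ranges.

- By (4), the terms with $n\tau>N$ have total absolute value $O(N/\tau)$.
- The terms with $n\tau\le\rho^2$ are each at most $N/\rho^2$, and sum to at most $CN/\tau$.
- Each remaining term is at most $Np_{2n\tau}(0)$. By (2), these sum to at most $(N/\tau)(\pi^{-1}\ln(N/\rho^2)+C)$.

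Every term is at least $-1$, so also $\min G_\rho\ge-CN/\tau$. This proves (9).

Fix $s$, $d=d(s)$, and $j\notin\{s,d\}$. Let $I(n)$ be the data of $s$ that step 1 places in the relay queue of $j$ during frame $n$. Compute it as if no frame were bad, replacing any number of final recipients smaller than $\ell^2$ by $\ell^2$. Put

$$y(n)=X_j[n]-X_d[n],\qquad y'(n)=X_j[n]-X_s[n-r+1],$$

$$S(n)=\beta\,1\{y(n)\in B_R,\ j\text{ calm in frame }n\}.$$

At most $|B_\ell|\le9\ell^2$ of these parcels land within $\ell$ of $j$. Hence

$$I(n)\le\alpha\,1\{y'(n)\in B_{3R}\}.$$

The relay queue is bounded above by the process

$$Q(n+1)=\max(Q(n)-S(n),0)+I(n),\qquad Q(0)=0.$$

Let $\mathcal G_n$ be generated by the trajectory of $s$ up to boundary $n-r+1$ and all other trajectories up to boundary $n$. Because $s$ is excluded from the final recipients, $Q(n)$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, each of $y$ and $y'$ takes a step with transition operator $P$.

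Put $V=\beta|B_R|/(2N)$. Using $|B_{3R}|\le9|B_R|$, we obtain

$$\frac{\mathbb E[S\mid\mathcal G_n]}V\ge f_R(y)+1,\qquad\frac IV\le\epsilon\big(f_{3R}(y')+1\big),\qquad\frac{\mathbb E[S^2+I^2]}{2V}\le2\beta.\tag{11}$$

Define the nonnegative Lyapunov function

$$\Psi=Q\Big[\max G_R-G_R(y)+\epsilon\big(G_{3R}(y')-\min G_{3R}\big)\Big]+\frac{Q^2}{2V}.$$

Since $Q(n+1)\le Q+I$, the conditional drift of the first term is at most

$$Q\big[f_R(y)-\epsilon f_{3R}(y')\big]+(1+\epsilon)\frac{H(R)}\tau\,\mathbb E[I\mid\mathcal G_n].$$

The second term increases by at most $Q(I-S)/V+(S^2+I^2)/(2V)$. By (11), the terms containing $f_R$ and $f_{3R}$ cancel, leaving

$$\mathbb E\Psi(n+1)-\mathbb E\Psi(n)\le-(1-\epsilon)\mathbb EQ(n)+(1+\epsilon)\frac{H(R)}\tau\,\mathbb EI(n)+2\beta.$$

Sum over $n$ and $j$. The time average of $\sum_jI(n)$ is at most $\lambda\tau$, because the source cannot launch more than it receives. This proves (10). □

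*Proof of Theorem 2:* Assume (6) and (7), and consider one session at frame boundaries.

The source queue receives $\lambda\tau$ units per frame, and is offered service $2\lambda\tau$ with probability above $0.99$, independently in each frame. By Kingman's bound its mean is at most $C\lambda\tau$. Moving parcels contain at most $r(2\lambda\tau+b)$ units. Waiting parcels contain at most $2b$ units in expectation, by Lemma 6. Within a frame, the backlog grows by at most $\lambda\tau$.

By (8), and since $h_d(n)\le CN^{3/2}$, fewer than $N^5\lambda$ units enter the side queues in a bad frame. Lemmas 3 and 5 therefore cover the side queues. Adding (10) and dividing by $\lambda$ gives

$$D\le\frac{1+\epsilon}{1-\epsilon}H(R)+\frac C\epsilon\Big(R\sqrt\tau+\frac{N\tau}{|B_R|}\Big).\tag{12}$$

For (a), take $R=K$ and $\epsilon=1/2$. Let $\tau$ be the least even square that is at least $\max(\ln^6N,\,N\lambda^2/c_2^2)$. Then (7) holds, and (6) holds when $\lambda$ and $x$ are small enough. Since $H(K)=0$, (12) gives $D\le CK\sqrt\tau$.

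For (b), let $\tau$ be the greatest even square not exceeding $\min(w/2,N/100)$. Take $R=\min(K,\lfloor c_2\epsilon\ell/\lambda\rfloor)$. Both (6) and (7) hold if $\lambda\le c_2\epsilon$. Also $\ln(K/R)\le\max(\ln x,0)+C_\epsilon$. The claim follows from (9) and (12). □

## V. FORESIGHT AT HIGH LOAD

With enough lookahead, Theorem 2 gives delay $O(N)$ at a small constant throughput. We now determine how far this extends in the cell partitioned model.

The expected fraction of cells containing two or more users tends to

$$\kappa=1-2/e.$$

Almost all data needs at least two hops, and the capacity is $\kappa/2+o(1)$ per user [4].

**Theorem 3.** *(The Two Thirds Threshold) Consider the cell partitioned model, and fix $\delta>0$.*

*(a) If $\lambda\le\kappa/3-\delta$ and $w\ge C_\delta N$, then $D^*\le C_\delta N$.*

*(b) If $\lambda\ge\kappa/3+\delta$, then $D^*\ge c\,\delta^2N\ln N$, even for $w=\infty$.*

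*Proof:* (a) Fix a small $\eta>0$, and use frames of $\tau=AN$ slots, where $A$ is a large integer. Data that arrives in frame $n-1$ makes three hops, in frames $n$, $n+2$, and $n+4$. Write $a,a',a''$ for the matrices $a^J$ of these frames. Each of the three stages gets a fraction $\theta=(1-\eta)/3$ of every cell's capacity, and the side queues get the rest.

We first evaluate the conditional means in Lemma 2, for two of these frames. The slots in which the two conditioned users meet number $o(\tau)$, except with negligible probability, and may be ignored.

Fix two cells and two times at least $AN$ slots apart. By (4), a given user visits both with probability $(1+O(e^{-cA}))/N^2$. Two given users visit one each with probability $1/N^2$. The numbers of other users at the two visits converge to independent Poisson variables of mean $1$. This convergence is uniform, because each user makes each visit with probability $1/N$ and both with probability $O(N^{-2})$. For a Poisson variable $Y$ of mean $1$,

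$$\mathbb E\frac1{(Y+2)(Y+1)}=e^{-1}\sum_{m\ge0}\frac1{(m+2)!}=\kappa.$$

Thus, for large $A$ and except with negligible probability, all the sums in Lemma 2 satisfy

$$S_1\ge(1-\eta)\kappa\tau,\qquad(1-\eta)F\le S_2,S_3\le(1+\eta)F,\qquad F=\kappa^2\tau^2/N,$$

and all entries of $a,a',a''$ are at most $\tau^{1/5}$. If any of these conditions fails, call frame $n$ bad and put the data due to start in it into the side queues.

Otherwise, for distinct users $s,j,k,d$ with $d=s+1$, offer the path $s\to j\to k\to d$ the amount

$$\frac{\theta\,a_{sj}\,a'_{jk}\,a''_{kd}}{(1+\eta)F}.$$

The upper bound on $S_2$ keeps the first and third hop loads at most $\theta a_{sj}$ and $\theta a''_{kd}$. The upper bound on $S_3$ keeps the middle hop load, summed over all sessions, at most $\theta a'_{jk}$. So the transfers are feasible.

Excluding $k=s$ reduces $S_2$ by at most $\tau^{2/5}$. Each session is therefore offered at least

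$$\theta(1-\eta)\kappa\tau\,\frac{(1-\eta)F-\tau^{2/5}}{(1+\eta)F}\ge\lambda\tau$$

when $\eta$ is small. The lookahead needed is $5\tau$. By Lemma 3, the delay is at most $6\tau+o(1)$.

(b) Assume $D<\infty$, so that $\lambda\le1$. Let $n\to\infty$ along times at which $\mathbb EU(n)$ stays bounded. Let $m_1$ and $m_2$ be the expected amounts delivered by time $n$ in one and two hops. A source shares a cell with its destination with probability $1/N$, so $m_1\le n$. Counting transmissions gives

$$3\big(N\lambda n-\mathbb EU(n)\big)-m_2-2m_1\le(\kappa+o(1))Nn.$$

Hence $m_2\ge2\delta Nn$ for large $N$ and $n$.

For an integer $T\ge N$, let $\pi_T$ be the probability that two given users meet during the next $T$ slots. They meet $2T/N$ times on average in $2T$ slots. Starting from a meeting, they meet at least $\sum_{t\le N}p_{2t}(0)\ge c\ln N$ times on average within $T$ slots. Therefore

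$$\pi_T\le\frac{CT}{N\ln N}.$$

Two-hop data with delay at most $T$ must first pass from its source to a user who meets the destination within $T$ slots. The position of the source is uniform and independent of those two users. So the expected amount of such data is at most $Nn\pi_T$.

Choose $T=\lfloor c\delta N\ln N\rfloor$ so that $\pi_T\le\delta$. An expected amount of at least $\delta Nn$ then stays in the network for more than $T$ slots. Thus $D\ge\delta T/\lambda\ge c\delta^2N\ln N$. □

## VI. CONCLUSIONS

We have measured the value of future information in a network with random walk mobility. For throughput between $\ln^3N/\sqrt N$ and a small constant, and for lookahead at least $\ln^7N$, a window of order $N\lambda^2$ attains the order of delay of a fully clairvoyant controller. A window shorter by a large enough constant factor leaves delay of order at least $N$. In the cell partitioned model, foresight gives linear delay at every fixed load below two thirds of capacity and at no fixed load above it.

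Our policies are centralized, and their constants are not optimized. We have not located the first transition within the range $c<x<C$, or matched the lower bounds for $w<\ln^7N$. Noisy forecasts and policies that copy or code data are outside the model.

## APPENDIX

*Proof of Lemma 2:* Put $L=\tau^{1/5}$. For $j\notin\{i,k\}$, let $m_j$ count the slots of $J\cup J'$ in which $j$ shares a cell with $i$ or $k$. By stationarity, $\Pr[m_j>0]\le4\tau/N$.

By (2), from any time and position the expected number of further such slots is at most $C_A\ln\tau$. Markov's inequality and the strong Markov property then give

$$\Pr[m_j>L]\le2\exp(-c_AL/\ln\tau).$$

This is negligible because $\tau\ge\ln^6N$. The same estimate and a union bound prove the last assertion of the lemma.

Let $f$ be any of the three sums, computed after deleting every user with $m_j>L$ from both the sum and the cell occupancies. It equals the original sum except with negligible probability. Both are at most $\tau^2$, so their means differ negligibly.

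Let $f^{(j)}$ be its value when user $j$ is deleted as well. User $j$ occurs in at most two terms, each at most $L^2$. In each of its at most $L$ meeting slots, it changes the weights of the other users by at most $1$ in total, and each such weight is multiplied by at most $L$. Hence

$$|f-f^{(j)}|\le3L^2\,1\{m_j>0\}.$$

Reveal the independent trajectories one at a time. Since $f^{(j)}$ does not depend on trajectory $j$, the Doob martingale of $f$ has increments at most $B=6L^2$ in absolute value. Its total conditional variance is at most $v=36L^4\tau$.

Freedman's inequality [16] bounds the probability of a deviation $y$ by $2\exp(-y^2/(2v+2By))$. For $y=\tau/(2\ln\tau)$, this is at most $2\exp(-c\tau^{1/5}/\ln^2\tau)$, which is negligible. □

*Proof of Lemma 3:* Share the reserved capacity of each cell equally among its ordered pairs, and use it for direct delivery. Divide time into periods of $N^4$ slots. Let $E_m$ be the event that period $m$ overlaps a bad frame, or that some ordered pair is offered less than one unit of side capacity in that period.

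Sample the positions every $N^2$ slots. By (4), at each sample a given pair is alone in a cell with conditional probability at least $c/N$. There are $N^2$ samples in a period, so the Chernoff bound and a union bound show that $\Pr[E_m]$ is negligible.

The event $E_m$ is determined by periods $m-1$, $m$, and $m+1$. By (4), its probability given all positions through period $m-3$ is at most twice its unconditional probability. It is thus at most some negligible number $\nu$.

Let $\lambda W_m$ be the largest side queue at the start of period $m$. Then

$$W_{m+1}\le\max\big(W_m-1+N^{10}1_{E_m},\,0\big).$$

Split the periods into four residue classes modulo $4$. Within each class, the indicators $1_{E_m}$ are dominated by i.i.d. Bernoulli variables of mean $\nu$. The variable $W_m$ is at most the sum of the four corresponding reflected random walks. Kingman's bound gives $\mathbb EW_m\le4N^{20}\nu$.

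There are at most $N^2$ side queues. During period $m$, each contains at most $\lambda(W_m+N^{10}1_{E_m})$ units. Their contribution to $D$ is therefore negligible. □
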